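# A SHORT PROOF OF THE UNIFORM CONVERGENCE RATE OF KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Yang Zhenhai. Let the density $f$ on the line satisfy the $\lambda$-condition (see section 1). Let the kernel be a bounded symmetric density, nonincreasing on $[0,\infty)$, with a finite absolute moment of order $\lambda$. If the bandwidth is asymptotic to a positive multiple of $(n^{-1}\log n)^{1/(1+2\lambda)}$, then

$$\limsup_{n\to\infty}\left(\frac{n}{\log n}\right)^{\lambda/(1+2\lambda)}\sup_{x\in\mathbb R}|\hat f_n(x)-f(x)|\leqslant A_0\quad\text{a.s.}$$

with an explicit constant $A_0$. The kernel need not be continuous or compactly supported. The proof uses only Markov's inequality, Tonelli's theorem and the Borel–Cantelli lemma.

## §1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with common law $F$ and density $f$. We write $F_n(I)$ for the proportion of $X_1,\dots,X_n$ lying in $I$, and $|I|$ for the length of an interval $I$. For a kernel $K$ and a bandwidth $h>0$, put

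$$\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right)=\frac1h\int K\left(\frac{x-y}{h}\right)dF_n(y).\tag{1}$$

When a sequence $h_n$ is given, $\hat f_n$ stands for $\hat f_{n,h_n}$.

The estimate (1) goes back to Rosenblatt [1956] and Parzen [1962]. Sharp uniform rates for its random part were found by Silverman [1978], through strong approximation, and by Stute [1982], through the oscillations of the empirical process. Yang [1985] obtained Theorem 1 below. His argument approximates $K$ by step functions built from its inverse, and treats the steps with a uniform probability inequality quoted from Devroye and Wagner [1980].

For bounded $f$ and under regularity conditions on $K$ and $h_n$, Giné and Guillou [2002] showed that

$$\sup_x|\hat f_n(x)-E\hat f_n(x)|=O\left(\sqrt{\frac{\log(1/h_n)}{nh_n}}\right)\quad\text{a.s.}$$

Einmahl and Mason [2005] gave a version that is uniform in the bandwidth. Both proofs rest on Talagrand's inequality and entropy bounds. Jiang [2017] obtained finite-sample bounds from the relative Vapnik–Chervonenkis (VC) inequality instead.

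The most elementary treatment known to us is the recent one of Portier [2026, Theorem 8], which bounds the random part for piecewise monotone kernels. It avoids Talagrand's inequality and chaining. It still needs a convexity lemma, symmetrization by a second sample and random signs, a sub-Gaussian maximal inequality, and a bound on the shatter coefficients of subgraphs. These later results are more general than Theorem 1 in several directions. Our purpose is to show that Theorem 1 needs none of their machinery.

We use two definitions from Yang's paper. Fix $0<\lambda\leqslant2$.

The density $f$ satisfies the **$\lambda$-condition** if, for some constant $R$,

$$\left|\int_{x-a}^{x+a}f(y)\,dy-2af(x)\right|\leqslant Ra^{1+\lambda}\qquad(x\in\mathbb R,\ a>0).\tag{2}$$

The kernel $K$ is **$\lambda$-good** if it is a bounded symmetric probability density, nonincreasing on $[0,\infty)$, and

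$$m=\int|u|^\lambda K(u)\,du<\infty .$$

Yang's definition asks for strict decrease on $[0,\infty)$, or up to the endpoint of the support. He relaxes this in a remark, and we adopt the relaxed form from the start. Throughout,

$$\delta_n=\left(\frac{\log n}{n}\right)^{1/(1+2\lambda)},\qquad M=\frac{1+R}{2},\qquad\rho=\frac{(1+\lambda)R}{2}.$$

**Theorem 1.** *Let $f$ satisfy the $\lambda$-condition, let $K$ be $\lambda$-good, and let $h_n/\delta_n\to c\in(0,\infty)$. Then*

$$\limsup_{n\to\infty}\ \delta_n^{-\lambda}\sup_{x\in\mathbb R}|\hat f_n(x)-f(x)|\leqslant A_0:=\rho mc^\lambda+M+\frac{4K(0)}{c}\quad\text{a.s.}\tag{3}$$

*Hence, for any constant $A>A_0$, almost surely*

$$\sup_{x\in\mathbb R}|\hat f_n(x)-f(x)|\leqslant A\left(\frac{\log n}{n}\right)^{\lambda/(1+2\lambda)}\quad\text{for all large }n.$$

**Corollary.** *Let $0<\alpha\leqslant1$. Suppose that $f$ is Lipschitz of order $\alpha$ and $\lambda=\alpha$, or that $f'$ is Lipschitz of order $\alpha$ and $\lambda=1+\alpha$. If $K$ and $h_n$ are as in Theorem 1, then $\sup_x|\hat f_n(x)-f(x)|=O(\delta_n^\lambda)$ a.s.*

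Indeed, (2) follows on integrating over $|u|\leqslant a$ the relation $f(x+u)-f(x)=O(|u|^\alpha)$ in the first case, and $f(x+u)-f(x)=uf'(x)+O(|u|^{1+\alpha})$ in the second.

The proof also allows the bandwidth to depend on the sample and on the point. The next statement is an analogue of Yang's Theorem 3, with a different condition on the bandwidth.

**Theorem 2.** *Let $f$ and $K$ be as in Theorem 1, and let $0<c_1\leqslant c_2<\infty$. Let $H_n(x)=H_n(x;X_1,\dots,X_n)>0$. Suppose that, almost surely for all large $n$, we have $c_1\delta_n\leqslant H_n(x)\leqslant c_2\delta_n$ for every $x$. Then*

$$\limsup_{n\to\infty}\ \delta_n^{-\lambda}\sup_{x\in\mathbb R}|\hat f_{n,H_n(x)}(x)-f(x)|\leqslant\rho mc_2^\lambda+M+\frac{4K(0)}{c_1}\quad\text{a.s.}$$

The idea is to use the same exponential parameter for every interval, instead of optimizing it for each. The resulting bound on $|F_n(I)-F(I)|$ is *affine* in $F(I)$. It therefore passes at once from finitely many intervals to all intervals, and it can be integrated exactly over the level sets of $K$. This one integration handles the bias and the random error together. The kernel is never truncated, inverted or approximated.

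The ingredients are old, and only their arrangement is offered as new. Writing a unimodal density as a mixture of uniform ones is Khinchine's idea. Yang and Jiang use it in discretized form, and Portier uses the level-set integral. The exponential bound is that of Chernoff [1952], and the cells of equal probability come from the usual proof of the Glivenko–Cantelli theorem. Uniform bounds of the affine shape (4) are known from VC theory; see Breiman et al. [1984, Chapter 12]. Up to constants, Lemma 1 also follows from Portier [2026, Corollary 2]. We prove it directly and use none of these results.

## §2. The Proof of Theorem 1

Put $b_n=4(1+\log n)/n$. An interval may or may not contain its endpoints.

**Lemma 1.** *Let $n\geqslant2$ and $0<\varepsilon\leqslant1$. On an event of probability at least $1-2n^{-2}$, every interval $I$ satisfies*

$$|F_n(I)-F(I)|\leqslant\varepsilon F(I)+b_n/\varepsilon.\tag{4}$$

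*Proof.* For $t=\pm\varepsilon$ let

$$Z_t(I)=tnF_n(I)-(t+t^2)\,nF(I).$$

Then (4) says exactly that $Z_t(I)\leqslant4\log n+4$ for both values of $t$. Since $nF_n(I)$ is binomial and $e^t-1\leqslant t+t^2$ for $|t|\leqslant1$,

$$Ee^{tnF_n(I)}=\big(1+(e^t-1)F(I)\big)^n\leqslant e^{(t+t^2)nF(I)}.$$

Thus $Ee^{Z_t(I)}\leqslant1$, and Markov's inequality gives $P\{Z_t(I)>4\log n\}\leqslant n^{-4}$.

As $F$ has no atoms, we can partition the line into $n$ intervals of probability $1/n$, called cells. There are at most $n^2$ nonempty unions $J$ of consecutive cells. So, with probability at least $1-2n^{-2}$, we have $Z_t(J)\leqslant4\log n$ for all these $J$ and both $t$. The same bound is trivial for $J=\emptyset$.

Now let $I$ be any interval. Let $J$ be the union of the cells that meet $I$ if $t>0$, and of the cells contained in $I$ if $t<0$. In both cases $tF_n(I)\leqslant tF_n(J)$. At most two cells meet $I$ without being contained in it, so $|F(J)-F(I)|\leqslant2/n$. Since $|t+t^2|\leqslant2$, on the above event

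$$Z_t(I)\leqslant Z_t(J)+4\leqslant4\log n+4.\qquad\square$$

*Proof of Theorem 1.* Taking $a=1$ in (2) gives $f\leqslant M$, so $F(I)\leqslant M|I|$. If $I$ has centre $x$ and half-length $a$, then $Ra^{1+\lambda}=\rho\int_I|y-x|^\lambda dy$. Hence, on the event of Lemma 1, adding (2) and (4) gives

$$\big|F_n(I)-f(x)|I|\big|\leqslant\int_I\big(\rho|y-x|^\lambda+\varepsilon M\big)\,dy+\frac{b_n}{\varepsilon}\tag{5}$$

for every $x$ and every bounded interval $I$ centred at $x$.

Fix $x\in\mathbb R$ and $h>0$. Since $K$ is symmetric, integrable and nonincreasing on $[0,\infty)$, each level set

$$I_s=\left\{y:K\left(\frac{x-y}{h}\right)>s\right\},\qquad0<s<K(0),$$

is such an interval, possibly a single point. By Tonelli's theorem, every $\sigma$-finite Borel measure $\nu$ satisfies

$$\int_0^{K(0)}\nu(I_s)\,ds=\int K\left(\frac{x-y}{h}\right)d\nu(y).$$

For the measures $F_n$, $dy$ and $|y-x|^\lambda dy$, the right side equals $h\hat f_{n,h}(x)$, $h$ and $mh^{1+\lambda}$ respectively. Put $I=I_s$ in (5), integrate over $0<s<K(0)$ and divide by $h$. We obtain

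$$|\hat f_{n,h}(x)-f(x)|\leqslant\rho mh^\lambda+\varepsilon M+\frac{K(0)b_n}{\varepsilon h}.\tag{6}$$

The event of Lemma 1 involves neither $x$ nor $h$, so on it (6) holds for all $x$ and $h$ together.

Take $\varepsilon=\delta_n^\lambda$, write $h=\theta\delta_n$, and note that $b_n=4(1+1/\log n)\,\delta_n^{1+2\lambda}$. Since $\sum2n^{-2}<\infty$, the Borel–Cantelli lemma shows that, almost surely for all large $n$,

$$\delta_n^{-\lambda}\sup_x|\hat f_{n,\theta\delta_n}(x)-f(x)|\leqslant\rho m\theta^\lambda+M+\frac{4K(0)}{\theta}\left(1+\frac1{\log n}\right)\quad\text{for every }\theta>0.\tag{7}$$

Choosing $\theta=h_n/\delta_n\to c$ gives (3). $\square$

**Remarks.** The two variants of the hypotheses in Yang's closing remarks are also covered.

1. *Asymmetric kernels.* Let $K$ be a bounded density with $m<\infty$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. In place of (2), assume
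$$\left|\int_{x-a}^{x+b}f(y)\,dy-(a+b)f(x)\right|\leqslant R(a+b)^{1+\lambda}\qquad(x\in\mathbb R,\ a,b>0).$$
This extends by continuity to $a,b\geqslant0$, and $a=b=1/2$ gives $f\leqslant1+R$. Also $(a+b)^{1+\lambda}\leqslant2^\lambda(a^{1+\lambda}+b^{1+\lambda})$. So (5) holds for every bounded interval containing $x$, now with $M=1+R$ and $\rho=2^\lambda(1+\lambda)R$. Each $I_s$ is such an interval, and the rest of the proof is unchanged.

2. *A local $\lambda$-condition.* Suppose (2) is known only for $a\leqslant a_0$. The case $a=a_0$ shows that $f$ has a finite upper bound $M_0$. For $a>a_0$, the left side of (2) is then at most $2aM_0\leqslant2M_0a_0^{-\lambda}a^{1+\lambda}$. So (2) holds for all $a$ with a larger $R$, and Theorem 1 applies with no further assumption on the tails of $K$.

## §3. The Proof of Theorem 2

Almost surely for all large $n$, inequality (7) holds for all $\theta>0$ simultaneously. At each point $x$ we may therefore take $\theta=H_n(x)/\delta_n\in[c_1,c_2]$. The right side of (7) is then at most

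$$\rho mc_2^\lambda+M+\frac{4K(0)}{c_1}\left(1+\frac1{\log n}\right),$$

which does not depend on $x$. Letting $n\to\infty$ proves the theorem. $\square$
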